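# A Short Proof and a Correction of the Convergence Theorem for Safe-Exploration Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Soloperto, Mesbah and Allgöwer on model predictive control (MPC) with a learning and a backup trajectory. The theorem is false as printed, and we give a counterexample to each of its four asymptotic claims. We then prove a corrected version from one telescoping identity and one exchange inequality. We use the original assumptions together with four conditions on which the original proof relies tacitly: continuity, a stage cost that is definite in the input, controllability at horizon $N-1$, and compatible terminal regions. The scheme is then recursively feasible and safe. Every limit point is a boundary or optimal setpoint and satisfies the offset bound with one index shifted. A limit point is non-transitory if a local value function is upper semicontinuous there. The closed loop converges if the stationary setpoints are finite in number and have distinct states.

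## I. Introduction

*Motivation:* The scheme of [1] controls a nonlinear system whose constraints are only partly known. A learning trajectory may enter unexplored regions, while a backup trajectory with the same first input stays in the known safe set. The main result, [1, Thm. 2], asserts convergence to a setpoint from which no affordable maneuver leads to a better one. Its proof combines an averaging argument, a perturbation estimate with two small parameters [1, Prop. 1], and two arguments by contradiction. Along the way it passes from "the distance to the current backup setpoint vanishes" to "the system converges". This step fails, because the setpoint may keep moving.

*Related work:* Shifting the previous solution is the classical route to recursive feasibility [2]. Artificial setpoints are due to Limon et al. [3], [4]. Weighing a first-order gain in offset cost against a second-order loss in tracking cost is standard in that literature, see also [5]. Decrease constraints that ensure convergence under an unrelated objective appear in [6], [7].

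The closest later analyses that we know concern multi-agent variants of [1]. Saccani et al. [8] obtain approximate convergence for a strictly convex offset cost with a large weight. Studt and Schildbach [9] telescope the backup cost and obtain convergence once the selected equilibrium is constant. They note that convergence is not immediate otherwise. Neither result addresses transitory setpoints. Replacing the backup trajectory while keeping the learning trajectory is an idea of [1].

*Contributions:* We apply this replacement at every finite time, rather than at a presumed limit. The result is an inequality that involves neither the learning trajectory nor the storage variable. The boundary property and the escape property both follow from it by taking limits, so neither [1, Prop. 1] nor averaging is needed.

We do not prove the printed statement, since it is false. Theorem 1 departs from its conclusions in four places, and an example shows in each case that the printed version fails.

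*Outline:* Sections II and III collect the setting and the assumptions. Section IV states the scheme and the results, Section V proves them, and Section VI gives the counterexamples.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B_a$ is the closed ball of radius $a$ about the origin, and $\oplus$ is the Minkowski sum. An infimum over the empty set is $+\infty$.

## II. Problem Setup

Consider $x_{t+1}=f(z_t)$ with $z_t=(x_t,u_t)$, where $f$ is continuous. The constraint is $z_t\in\mathbb Z$, with $\mathbb Z\subset\mathbb R^{n+m}$ compact and connected. At time $t$ the controller knows a compact safe set $\mathbb E_t\subseteq\mathbb Z$ and an estimate $\mathbb Z_t$ of $\mathbb Z$. A sensor at $z$ detects a set $\mathbb H(z)\subseteq\mathbb Z$.

**Assumption 1.** There is $h>0$ such that, for all $t$,
$$(z_t\oplus\mathbb B_h)\cap\mathbb Z\subseteq\mathbb H(z_t)\subseteq\mathbb E_t\subseteq\mathbb Z_t .$$

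Fix $\lambda\in(0,h)$. The setpoints of a set $\mathbb A$ are
$$\mathbb S(\mathbb A):=\{r=(x^s,u^s)\mid f(r)=x^s,\ r\oplus\mathbb B_\lambda\subseteq\mathbb A\}.$$
The set $\mathbb S(\mathbb Z)$ is compact. We take its interior relative to the set of all steady pairs, and denote the remaining points by $\operatorname{bound}\mathbb S(\mathbb Z)$. The proof of Theorem 1 works equally for the ambient interior.

## III. Preliminaries for the MPC Scheme

### A. Tracking cost

A *plan* of length $K$ in $\mathbb A$ consists of a setpoint $r\in\mathbb S(\mathbb A)$ and a trajectory with $(x_k,u_k)\in\mathbb A$ for $0\le k<K$ and $x_K\in\mathbb X_f(r,\mathbb A)$. Its tracking cost is
$$V:=\sum_{k=0}^{K-1}\ell(x_k,u_k,r)+V_f(x_K,r),\qquad \ell,V_f\ge0 .$$
Let $V_K^*(x,r,\mathbb A)$ be the infimum of $V$ over such plans starting at $x$. Let $\ell^*(x,r,\mathbb A):=\inf\{\ell(x,u,r)\mid(x,u)\in\mathbb A\}$.

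The terminal ingredients are the usual ones. For $x\in\mathbb X_f(r,\mathbb A)$, the pair $z=(x,\kappa_f(x,r))$ satisfies
$$z\in\mathbb A,\quad f(z)\in\mathbb X_f(r,\mathbb A),\quad V_f(f(z),r)\le V_f(x,r)-\ell(z,r).\tag{1}$$
Terminal regions do not shrink when $\mathbb A$ grows, so a plan in $\mathbb A$ is a plan in every larger set.

**Assumption 2.** There are $a_1,k_1,k_2>0$ such that, for $z\in\mathbb Z$ and $r,r'\in\mathbb S(\mathbb Z)$,
$$a_1\|z-r\|^2\le\ell(z,r)\le k_1\ell(z,r')+k_2\|r-r'\|^2 .$$
For each compact $\mathbb A\subseteq\mathbb Z$ there is $a_2>0$ with $\ell^*(x,r,\mathbb A)\le a_2\|x-x^s\|^2$ for all $(x,u)\in\mathbb A$ and $r\in\mathbb S(\mathbb A)$.

**Assumption 3.** There are $\chi,\gamma>0$ such that, for $\mathbb A\subseteq\mathbb Z$, $r\in\mathbb S(\mathbb A)$ and $K\in\{N-1,N\}$,
$$\|x-x^s\|^2\le\chi\ \Rightarrow\ V_K^*(x,r,\mathbb A)\le\gamma\,\ell^*(x,r,\mathbb A).$$

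Since $\ell^*(x,r,\mathbb A)\le\ell^*(x,r,r\oplus\mathbb B_\lambda)$, these assumptions give
$$V_N^*(x^s,r,\mathbb A)=0,\qquad V_N^*(x,r,\mathbb A)\to0\ \text{ as }x\to x^s.\tag{2}$$

### B. Offset cost

The offset cost $T\ge0$ is continuous, and $r^d$ denotes its minimizer on $\mathbb S(\mathbb Z)$.

**Assumption 4.** There are $c_0,c_1>0$ such that, for each $r\in\operatorname{int}\mathbb S(\mathbb Z)$ and each sufficiently small $\tau>0$, some $\hat r\in\mathbb S(\mathbb Z)$ satisfies
$$\|\hat r-r\|\le c_0\tau\|r-r^d\|,\qquad T(\hat r)-T(r)\le-c_1\tau\|r-r^d\| .$$

We call $\bar r\in\mathbb S(\mathbb Z)$ *stationary* if there is $C\ge0$ such that
$$T(\bar r)\le T(r)+C\|r-\bar r\|^2\quad\text{for all }r\in\mathbb S(\mathbb Z)\text{ near }\bar r.\tag{3}$$

## IV. MPC Framework and Main Result

### A. The scheme

Fix $\epsilon>0$, $\alpha\in(0,1]$ and $S_0\ge0$. At time $t$, the scheme of [1] selects a learning plan in $\mathbb Z_t$ and a backup plan in $\mathbb E_t$. Both have length $N$, start at $x_t$, and share their first input, which is applied. They solve
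$$\min\ V^L+T(r^L)+\epsilon T(r^B)\quad\text{s.t.}\quad\epsilon V^B+T(r^B)\le S_t+\hat F_t.\tag{4}$$
As in [1], the minimum is taken to be attained whenever (4) is feasible. Any minimizer may be used.

Let $r_t$ be the selected backup setpoint and $F_t:=\epsilon V^B+T(r_t)$ the selected backup cost. Put $\ell_t:=\ell(z_t,r_t)$. The inequality in (4) is omitted at $t=0$, and $S_1:=S_0$. The updates are
$$\hat F_{t+1}:=F_t-\epsilon\alpha\ell_t\quad(t\ge0),\qquad S_{t+1}:=S_t+\hat F_t-F_t\quad(t\ge1).\tag{5}$$

**Assumption 5.** The state-input pairs of the backup plan of time $t$ lie in $\mathbb E_{t+1}$. Moreover, $r_t\in\mathbb S(\mathbb E_{t+1})$ and $\mathbb X_f(r_t,\mathbb E_t)\subseteq\mathbb X_f(r_t,\mathbb E_{t+1})$.

*Remark 1.* Assumptions 1–5 correspond to Assumptions 1 and 3–6 of [1]. We have made explicit four conditions that are not printed there but are needed by its proof:

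- The functions $f$ and $T$ are continuous, which is needed to pass to limits.
- The lower bound on $\ell$ includes the input, which is needed for any conclusion on $u_t$. The quadratic cost of [1] satisfies it.
- Assumption 3 holds for $N-1$, as used in [1, Sec. V-A].
- Terminal constraints survive updating and enlarging the set, as used in [1, Sec. V-B].

In Assumption 4, $\hat r$ depends on $\tau$, again as in [1, Sec. V-A].

### B. Transitory setpoints

The cost of applying $z$ and then steering to $r\in\mathbb S(\mathbb A)$ is
$$\Phi_\epsilon(z,r,\mathbb A):=\epsilon\big[\ell(z,r)+V^*_{N-1}(f(z),r,\mathbb A)\big]+T(r).$$
Minimizing over the setpoints detected from $z$ gives the local value function
$$\Psi(z):=\inf_{r\in\mathbb S(\mathbb H(z))}\Phi_\epsilon(z,r,\mathbb H(z)).$$
It depends only on the problem data, and not on the closed loop.

**Definition 1** ([1, Def. 2]). A setpoint $\bar r\in\mathbb S(\mathbb A)$ is *transitory*, written $\bar r\in\mathbb M(\epsilon,N,\mathbb A)$, if the following holds for some $\delta>0$. For every $z=(x,u)\in\mathbb A$ with $V_N^*(x,\bar r,\mathbb A)\le\delta$, there is $r\in\mathbb S(\mathbb A)$ with
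$$T(r)<T(\bar r),\qquad\Phi_\epsilon(z,r,\mathbb A)<\epsilon V_N^*(x,\bar r,\mathbb A)+T(\bar r).$$

### C. Main result

Besides recursive feasibility, [1, Thm. 2] claims that:

- **(P1)** $z_t$ converges to a setpoint $r_\infty$;
- **(P2)** $r_\infty\in\operatorname{bound}\mathbb S(\mathbb Z)$;
- **(P3)** $T(r_\infty)\le\inf_i(F_i+S_i)\le F_0+S_0$;
- **(P4)** $r_\infty\notin\mathbb M(\epsilon,N,\mathbb H(r_\infty))$.

Each of these claims can fail, as Section VI shows. The corrected theorem rests on the following inequality.

**Lemma 1.** Let (4) be feasible at time $t$, and let $\mathbb A\subseteq\mathbb E_t$ and $r\in\mathbb S(\mathbb A)$. If $\Phi_\epsilon(z_t,r,\mathbb A)<F_t$, then $T(r)\ge T(r_t)$. In all cases,
$$T(r_t)\le\Phi_\epsilon(z_t,r,\mathbb A).\tag{6}$$

**Theorem 1.** In the setting of Sections II and III, let Assumptions 1–5 hold and let (4) be feasible at $t=0$. Then (4) is feasible for all $t$, $z_t\in\mathbb Z$, and $\sum_t\|z_t-r_t\|^2<\infty$. Every limit point $\bar r$ of $(z_t)$ lies in $\mathbb S(\mathbb Z)$ and has the following properties.

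1. $T(\bar r)\le\inf_i(F_i+S_{i+1})\le F_0+S_0$.
2. $\bar r$ is stationary, and $\bar r\in\operatorname{bound}\mathbb S(\mathbb Z)\cup\{r^d\}$.
3. $\bar r\notin\mathbb M(\epsilon,N,\mathbb H(\bar r))$, provided that $\Psi$ is upper semicontinuous at $\bar r$ or that $z_t=\bar r$ infinitely often.

If there are finitely many stationary setpoints and no two share the same state, then $z_t$ converges.

For local minima, the proviso in item 3 can be dropped at the price of an arbitrarily small loss in $\epsilon$ and in the sensing radius.

**Corollary 1.** Under the hypotheses of Theorem 1, let a limit point $\bar r$ be a local minimizer of $T$ on $\mathbb S(\mathbb Z)$. Then $\bar r\notin\mathbb M(\epsilon',N,(\bar r\oplus\mathbb B_\rho)\cap\mathbb Z)$ for all $\epsilon'>\epsilon$ and $\rho\in(\lambda,h)$.

## V. Theoretical Analysis

Sections V-A to V-C contain the complete proof of Theorem 1.

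### A. Proof of Lemma 1

Suppose that $\Phi_\epsilon(z_t,r,\mathbb A)<F_t$. Then some plan in $\mathbb E_t$ begins with $z_t$, has setpoint $r$, and has backup cost below $F_t$. Substitute it for the selected backup plan and keep the learning plan. All constraints still hold, and the objective changes by $\epsilon(T(r)-T(r_t))$. By optimality, $T(r)\ge T(r_t)$.

In this case (6) follows from $\Phi_\epsilon\ge T(r)$. In the other case, $\Phi_\epsilon\ge F_t\ge T(r_t)$. $\square$

### B. Recursive feasibility

Let (4) be feasible at time $t$. Then $S_{t+1}\ge0$: for $t\ge1$ this is the inequality in (4), and $S_1=S_0\ge0$.

Delete the first step of the backup plan and append one step of $\kappa_f$. By (1) and Assumption 5, the result is a plan in $\mathbb E_{t+1}\subseteq\mathbb Z_{t+1}$ with backup cost at most
$$F_t-\epsilon\ell_t\le\hat F_{t+1}\le S_{t+1}+\hat F_{t+1}.$$
Using it as both plans shows that (4) is feasible at time $t+1$. In particular, $z_t\in\mathbb E_t\subseteq\mathbb Z$ for all $t$.

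### C. Convergence

*Offset bound:* Put $W_t:=F_t+S_{t+1}$. By (5) and $S_{t+1}\ge0$,
$$W_{t+1}=W_t-\epsilon\alpha\ell_t,\qquad W_t\ge T(r_t)\ge0,\qquad W_0=F_0+S_0.\tag{7}$$
Hence $a_1\sum_t\|z_t-r_t\|^2\le\sum_t\ell_t<\infty$.

Fix a subsequence along which $z_t\to\bar r=(\bar x,\bar u)$. Along it, $r_t\to\bar r$, so $\bar r\in\mathbb S(\mathbb Z)$ and $x_{t+1}=f(z_t)\to\bar x$. Since $T(r_t)\le W_i$ for $t\ge i$, item 1 follows.

*Boundary property:* Fix $\rho\in(\lambda,h)$ and put $\mathbb A:=(\bar r\oplus\mathbb B_\rho)\cap\mathbb Z$. By Assumption 1, $\mathbb A\subseteq\mathbb E_t$ for large $t$ in the subsequence.

Let $r=(x^s,u^s)\in\mathbb S(\mathbb Z)$ satisfy $\|r-\bar r\|<\min\{\rho-\lambda,\lambda,\sqrt\chi\}$. Then $r\in\mathbb S(\mathbb A)$. For large $t$ we also have $(x_{t+1},u^s)\in\mathbb A$ and $\|x_{t+1}-x^s\|^2\le\chi$. Thus (6) and Assumptions 2 and 3 give
$$T(r_t)\le T(r)+\epsilon\big[k_1\ell_t+k_2\|r-r_t\|^2+\gamma a_2\|x_{t+1}-x^s\|^2\big].$$
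In the limit we obtain (3) with $C=\epsilon(k_2+\gamma a_2)$.

If $\bar r$ is interior, insert the point $\hat r$ of Assumption 4 into (3). With $d:=\|\bar r-r^d\|$, this gives $c_1\tau d\le Cc_0^2\tau^2d^2$ for all small $\tau>0$. Hence $d=0$, which proves item 2.

*Escape property:* Taking $\mathbb A=\mathbb H(z_t)$ in (6) gives $T(r_t)\le\Psi(z_t)$. Under either proviso in item 3, a suitable subsequence yields $T(\bar r)\le\Psi(\bar r)$. If $\bar r$ were transitory, Definition 1 at $z=\bar r$ together with (2) would give $\Psi(\bar r)<T(\bar r)$. This proves item 3.

*Single limit:* This step is the classical argument for sequences with vanishing increments [10]. Every limit point of $(z_t)$ is a steady pair, so $x_{t+1}-x_t=f(z_t)-x_t\to0$ by compactness. If there are finitely many stationary setpoints, then $(x_t)$ has finitely many limit points. It eventually stays in small, mutually separated neighborhoods of them, and its steps become too short to pass between these. So $x_t$ converges. If stationary setpoints have distinct states, its limit determines $\bar r$, and $z_t$ converges. $\square$

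### D. Proof of Corollary 1

Take $\mathbb A$ and the subsequence from Section V-C, and suppose that $\bar r\in\mathbb M(\epsilon',N,\mathbb A)$. By (2), Definition 1 applies at $z_t$ for large $t$. It gives $r_t'\in\mathbb S(\mathbb A)$ with $T(r_t')<T(\bar r)$ and
$$T(\bar r)+o(1)>\Phi_{\epsilon'}(z_t,r_t',\mathbb A)\ge T(r_t)+(\epsilon'-\epsilon)\,a_1\|z_t-r'_t\|^2 ,$$
where the second inequality uses (6). Hence $r_t'\to\bar r$, which contradicts local minimality. $\square$

*Remark 2.* The argument in [1, Sec. V-C] proceeds as if, at arbitrarily late times, $r_t=\bar r$ and the backup plan were a plan in $\mathbb A=\mathbb H(\bar r)\subseteq\mathbb E_t$. In that situation (P4) needs no proviso. At such times, $\epsilon V_N^*(x_t,\bar r,\mathbb A)+T(\bar r)\le F_t$, and $V_N^*(x_t,\bar r,\mathbb A)\to0$ by (2). If $\bar r$ were transitory, Definition 1 at $z_t$ would contradict the first assertion of Lemma 1.

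## VI. Examples

All examples use $x_{t+1}=u_t$, $N=2$, a terminal equality constraint with $V_f=0$, $\alpha=1$, and $\epsilon=\lambda=0.01$. The sensor and the stage cost are
$$\mathbb H(z)=(z\oplus\mathbb B_h)\cap\mathbb Z,\qquad\ell(z,r)=\|z-r\|^2+\mu\|u-x\|^2.$$
We write $s$ for the setpoint $(s,s)$. Unless stated otherwise, $h=1$, $\mu=0$, $S_0=0$, and $T(s)=100s_1^2$, where $s_1$ is the first coordinate of $s$.

A plan from $x$ is determined by its first input $u$ and its setpoint $s$. It uses the pairs $(x,u)$ and $(u,s)$, and
$$V=\|x-s\|^2+(2+\mu)\|u-s\|^2+\mu\|u-x\|^2 .$$
Assumption 2 holds with $a_1=1$ and $k_1=k_2=2$. For the bound on $\ell^*$, take $u=s$ if $\|x-s\|\le\lambda$ and use compactness otherwise. The choice $u=s$ also gives Assumption 3 with $\chi=\lambda^2$ and $\gamma=1+\mu$. The remaining assumptions hold by the constructions below, so the examples satisfy both our hypotheses and those of [1], read as in Remark 1.

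### A. The state need not converge (P1)

Let $n=2$. For a closed convex set $Q\subseteq\mathbb R^2$, put $[Q]:=(Q\oplus\mathbb B_\lambda)\times(Q\oplus\mathbb B_\lambda)$. Its setpoints are exactly the points of $Q$. Let $P=[1,4]\times[-1,1]$ and $\mathbb E_t=[P]$.

Let $\mathbb Z$ be the union of $[P]$, the $\lambda$-ball about $(q,q)$, and the segment from $(p,p)$ to $(q,q)$, where $p=(4,0)$ and $q=(1/2,100)$. The added parts only serve to make $r^d=q$ unique, and they stay farther than $h$ from the closed loop. Assumption 4 holds by decreasing $s_1$.

Set
$$\theta_t=\frac1{t+100},\qquad b_t=\sin\log(t+100),\qquad\xi_t=(1-\theta_t,b_t),$$
so that $|b_{t+1}-b_t|\le\theta_t$ and $\xi_t\in P\oplus\mathbb B_\lambda$. With $g_t(s):=\|\xi_t-s\|^2+T(s)$, define the half-plane
$$P_t:=\{s\mid\nabla g_t(\xi_{t+1})^\top(s-\xi_{t+1})\ge0\}.$$
The first entry of $\frac12\nabla g_t(\xi_{t+1})$ is at least $99$, and the second is $b_{t+1}-b_t$. Since $99\theta_{t+1}>2\theta_t$, we have $P\subseteq P_t$. Take $\mathbb Z_t=[P_t]$, $x_0=\xi_0$ and $S_0=1$.

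If $x_t=\xi_t$, the objective in (4) equals
$$g_t(s^L)+2\|u-s^L\|^2+\epsilon T(s^B).$$
By strict convexity, $\xi_{t+1}$ is the unique minimizer of $g_t$ on $P_t$. Without the inequality in (4), the minimizers are therefore given by $u=s^L=\xi_{t+1}$ and $s_1^B=1$. Select the one with the least backup cost, namely $s^B=(1,(b_t+2b_{t+1})/3)$.

Then $\ell_t\le V^B\le6\theta_t^2$. By (7) and $\sum_i\theta_i^2<1$, for $t\ge1$,
$$S_t+\hat F_t=W_0-\epsilon\sum_{i<t}\ell_i\ \ge\ 101-6\epsilon\sum_{i<t}\theta_i^2\ >\ 100+6\epsilon\theta_t^2 .$$
So the inequality in (4) holds, and $x_t=\xi_t$ for all $t$. The state slides back and forth along a wall, and its limit set is $\{1\}\times[-1,1]$.

### B. The limit may be interior (P2)

Let $n=1$, $\mathbb Z=\mathbb E_t=\mathbb Z_t=[-1,1]^2$ and $T(s)=|s|$. Assumption 4 holds with $\hat s=(1-\tau)s$. From $x_0=0$, the closed loop remains at the interior setpoint $r^d=0$.

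### C. The index in the offset bound (P3)

Let $n=1$ and $D_j:=(j,j)\oplus\mathbb B_\lambda$. Let $\Delta$ be the segment from $(1,1)$ to $(3,3)$. Take $x_0=3$ and
$$\mathbb Z=D_1\cup D_2\cup D_3\cup\Delta\cup(\{3\}\times[1,3]).$$
The setpoints are $1,2,3$, so Assumption 4 is vacuous. Let $\mathbb E_0=\mathbb Z_0=\mathbb H((3,3))$, and let $\mathbb E_t=\mathbb Z$ for $t\ge1$. Let
$$\mathbb Z_1=\mathbb Z\cup D_0\cup\{(3,0)\},\qquad\mathbb Z_2=\mathbb Z\cup D_0\cup\{(2,0)\},\qquad\mathbb Z_t=\mathbb Z\quad(t\ge3).$$
Any learning setpoint other than $0$ makes the objective at least $100$. The closed loop is as follows.

- At $t=0$, only the setpoint $3$ is available. Thus $u_0=3$, $\hat F_1=F_0=900$ and $S_1=0$.
- At $t=1$, the learning setpoint $0$ forces $u_1=3$. The best backup setpoint is $1$, the objective is $28$, and $F_1=100.12\le900$.
- At $t=2$, the learning setpoint $0$ forces $u_2=2$ and the backup setpoint $2$. The objective is $21$, and $F_2=400.01\le S_2+\hat F_2=899.92$.
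- For $t\ge3$, only the setpoint $2$ is reachable, and $z_t=(2,2)$.

Hence $T(r_\infty)=400>100.12=F_1+S_1$.

### D. The limit may be transitory (P4)

Keep $D_j$ and $\Delta$, and let $\mu=1$, $h=2\sqrt2+\lambda$ and
$$\mathbb Z=D_1\cup D_3\cup\Delta\cup([1,4]\times\{1\}).$$
The setpoints are $1$ and $3$, so Assumption 4 is vacuous. Put $e_t=4^{-t}\lambda/2$ and $\zeta_t=(3+e_t,3+e_{t+1})$. Take $x_0=3+e_0$ and $\mathbb E_t=\mathbb Z_t=\mathbb H(\zeta_t)$.

Each $\mathbb E_t$ contains $D_3$. It misses the point of $D_1$ farthest from $(3,3)$, so its only setpoint is $3$. The cheapest plan from $x_t=3+e_t$ has $u-3=(x_t-3)/4$ and lies in $D_3$. It satisfies the inequality in (4), because the shifted previous plan does and is no cheaper. Thus $z_t=\zeta_t\to r_\infty=(3,3)$.

However, $\mathbb H(r_\infty)=\mathbb Z$. If $z=(x,u)\in\mathbb Z$ and $V_2^*(x,3,\mathbb Z)\le\lambda^2$, then $|x-3|\le\lambda$. Hence $|u-3|\le\lambda$ or $u=1$, and in both cases $(u,1)\in\mathbb Z$. It follows that
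$$T(1)\le\Phi_\epsilon(z,1,\mathbb Z)<101<900=T(3).$$
Therefore $r_\infty\in\mathbb M(\epsilon,N,\mathbb H(r_\infty))$.

## VII. Conclusion

The guarantees of the scheme in [1] come from two facts: the quantity $F_t+S_{t+1}$ telescopes, and no alternative backup cost lies below the selected offset cost. Under the conditions of Remark 1, these facts give safety, the corrected offset bound, and stationarity of every limit point. Convergence to a single setpoint and the exact escape property do not follow from the original assumptions. Theorem 1 gives sufficient conditions for both.
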